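# On deterministic rounding for players with subadditive utility functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of $m$ items to $n$ players with monotone subadditive utility functions. Feige showed that a randomized rounding of the configuration linear program recovers half of the fractional welfare. We give a *deterministic* polynomial time rounding that recovers more than half, for every number of players.

The rounding sees only a feasible fractional solution, given by its support, and outputs a polynomially long list of allocations. On average over the list, a subadditive player recovers a $1/2+\Omega(1/|S|^2)$ fraction of what each set $S$ contributes to her fractional value. On the same list, a fractionally subadditive player recovers a $1-1/e$ fraction of her fractional value.

With demand and value queries, this gives a deterministic polynomial time approximation ratio of $1/2+\Omega(1/m^2)$. To our knowledge, no deterministic polynomial time algorithm with a constant ratio was known. The constant $1/2$ is optimal. We do not determine the best lower order term.

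## 1 Introduction

A set of $m$ items is to be divided among $n$ players. Player $i$ has a monotone utility function $w_i$ on sets of items, with $w_i(\emptyset)=0$. An allocation gives the players disjoint sets $S_1,\dots,S_n$, and its welfare is $\sum_i w_i(S_i)$. The standard relaxation of welfare maximization is the *configuration LP*.

Maximize $\sum_{i,S}x_{i,S}\,w_i(S)$, where $S$ ranges over nonempty sets, subject to:

- $\sum_i\sum_{S\ni j}x_{i,S}\le 1$ for each item $j$.
- $\sum_S x_{i,S}\le 1$ for each player $i$.
- $x\ge 0$.

A *value query* asks for $w_i(S)$. A *demand query* posts item prices and asks for a set that maximizes utility minus price. Suppose that utilities are rationals of polynomial bit length. Then the ellipsoid method, using these queries, finds an optimal solution of polynomial support in deterministic polynomial time (see [4]).

For subadditive players, Dobzinski, Nisan and Schapira [4] rounded this LP with a logarithmic loss. Feige [7] obtained the ratio $1/2$. His rounding is *oblivious*: it reads $x$ but not the utility functions, and its guarantee holds for each player separately. MacRury et al. [8] recently rederived the ratio $1/2-\epsilon$ using recursively sampled scores.

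Both constant factor roundings are randomized. The randomness in the logarithmic algorithm is confined to a standard packing step, where pessimistic estimators [9] apply. We know of no deterministic polynomial time algorithm with a constant ratio. (If only communication is counted, computationally unbounded players can evaluate conditional expectations themselves. Our concern is running time and the number of queries.)

Our main result is the following.

**Theorem 1** *There is a deterministic polynomial time algorithm that receives the $L$ nonzero entries of a feasible rational solution $x$ of the configuration LP, and outputs a list of $\mathrm{poly}(n,m,L)$ allocations. For every player $i$ and every utility function $w_i$, her average utility over the list satisfies the following.*

*(a) If $w_i$ is subadditive, the average is at least*
$$\sum_S x_{i,S}\Big(\frac12+\frac{2^{-15}}{|S|^2}\Big)w_i(S).$$

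*(b) If $w_i$ is fractionally subadditive, the average is at least $(1-1/e)\sum_S x_{i,S}\,w_i(S)$.*

We can solve the LP, evaluate every allocation on the list by value queries, and keep the best one. This gives:

**Corollary 2** *Suppose that the utility functions are subadditive, take rational values of polynomial bit length, and can be accessed by demand and value queries. Then an allocation of welfare at least $1/2+2^{-15}/m^2$ times the LP optimum can be found in deterministic polynomial time.*

Theorem 1 strengthens the main theorem of [7] in three ways. The rounding is deterministic, while remaining oblivious. Its ratio exceeds $1/2$ by an inverse polynomial that does not depend on $n$. Finally, one rounding attains both $1/2$ and $1-1/e$, so in a market with both kinds of players each receives the ratio of her own class. The ratio $1-1/e$ was obtained in [5, 7] by separate procedures, and Feige notes that his procedure for it has no constant ratio for subadditive players. We are not aware of an earlier rounding, even a randomized one, with both guarantees.

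### 1.1 The two classes of utility functions

A function $w$ is **subadditive** if $w(S\cup T)\le w(S)+w(T)$ for all $S,T$.

For **fractionally subadditive** (XOS) functions we use the characterization in Proposition 9 of [7]. For every set $S$ there are *supporting prices* $c_j\ge0$, $j\in S$, such that
$$\sum_{j\in S}c_j=w(S),\qquad \sum_{j\in T}c_j\le w(T)\quad\text{for all }T\subseteq S.$$
These prices appear only in our analysis. The algorithm never asks for them.

### 1.2 How far above one half can the ratio be?

A ratio of $1/2+\epsilon$ for a constant $\epsilon>0$ requires exponential communication [4].

For the LP, consider the following example from [7]. The items are the edges of a clique on $2n$ vertices. A set is worth 2 if it contains all edges at some vertex, and any other nonempty set is worth 1. The optimal welfare is $n+1$. Spreading each player uniformly over the $2n$ stars gives fractional value $2n$, using sets of size $2n-1$.

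Hence the term $\Omega(1/|S|^2)$ in Theorem 1 cannot be improved beyond $O(1/|S|)$. Over instances with $m$ items and any number of players, the worst integrality ratio lies between $1/2+\Omega(m^{-2})$ and $1/2+O(m^{-1/2})$.

For two players more is known. Ezra et al. [6] showed that the best ratio achievable with polynomial communication is $1/2+\Theta(1/\log m)$. We do not improve on their result in that case.

## 2 Rounding with a guiding graph

This section restates the rounding principle of [7] in the form that we need.

We describe a fractional solution by *labels*. A label $\ell$ belongs to one player, and has a nonempty set $S_\ell$ and a rational weight $x_\ell>0$. Different labels may have the same set. The labels of player $i$ form the set $\Lambda_i$, and their weights sum to at most 1. Each player also has a *blank* label, whose set is empty and which is not in $\Lambda_i$. Unless we say otherwise, labels are not blank.

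A *guiding graph* is a multigraph in which every edge carries a label, possibly blank, and the edges of each player form a matching. Let $E_\ell$ be the set of edges with label $\ell$. For an item $j$, let $G_j$ be the spanning subgraph formed by the edges whose set contains $j$.

Suppose that every $G_j$ is a forest. A *rooting* selects one root edge in each tree, other than isolated vertices, of each $G_j$. The root points at both of its endpoints. Every other edge points at its endpoint farther from the root. At most one edge of $G_j$ points at any vertex. So every vertex $u$ defines an allocation, in which item $j$ goes to the player whose edge in $G_j$ points at $u$, if there is one.

**Proposition 3** *Fix a rooting and an edge $f=\{u,v\}$ with label $\ell\in\Lambda_i$. Let $T_u$ and $T_v$ be the sets that player $i$ receives in the allocations of $u$ and $v$. Then $T_u\cup T_v=S_\ell$. Moreover, $j\in T_u\cap T_v$ whenever $f$ is a root in $G_j$.*

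**Proof:** Player $i$ has no other edge at $u$ or $v$. For $j\in S_\ell$, the edge $f$ points at one of its endpoints in $G_j$, and at both if it is a root. □

Feige labels a graph of very large girth at random and explores only the part that matters to one vertex. The whole graph is too large to enumerate. The direct use of conditional expectations would require the expected value of an arbitrary subadditive function on a highly correlated random set, and we do not know how to compute this deterministically. We therefore build a guiding graph of polynomial size, using estimates that do not involve the utility functions.

## 3 Deterministic rounding

We insert the edges of the guiding graph one at a time, keeping every $G_j$ a forest with mostly small trees. We then choose a polynomial number of rootings.

An edge that is the root for one item delivers that item twice. Sharing the roots fairly is what gives $1-1/e$. An edge that is the root for all of its items at once delivers its whole set twice. Arranging for this to happen often enough is what gives more than $1/2$.

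We first prove a version of Theorem 1 with an error parameter.

**Theorem 4** *Suppose that we are given $L\ge1$ labels, an integer $1/\epsilon\ge10$, and rationals $q_{ij}$ with*
$$\sum_{\ell\in\Lambda_i:\ j\in S_\ell}x_\ell\le q_{ij},\qquad \sum_i q_{ij}\le1 .$$
*In deterministic time polynomial in the input length and $1/\epsilon$, one can compute a list of $\mathrm{poly}(n,m,L,1/\epsilon)$ allocations with the following properties for every player $i$.*

*(a) If $w_i$ is subadditive, her average utility is at least*
$$\sum_{\ell\in\Lambda_i}x_\ell\Big(\frac12+\frac{2^{-14}}{|S_\ell|^2}-3\epsilon\Big)w_i(S_\ell).$$

*(b) If numbers $c_{\ell,j}\ge0$ satisfy $\sum_{j\in T}c_{\ell,j}\le w_i(T)$ for all $\ell\in\Lambda_i$ and $T\subseteq S_\ell$, her average utility is at least*
$$\sum_{\ell\in\Lambda_i}x_\ell\sum_{j\in S_\ell}c_{\ell,j}\Big(1-\frac1e+\frac{q_{ij}}{20}-6\epsilon\Big).$$

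Sections 3.1 to 3.3 prove Theorem 4, and Section 3.4 deduces Theorem 1. Numerical precision is treated in Section A.2.

### 3.1 Clocks

Imagine that every edge of a tree has an independent random clock, and that the first edge to ring becomes the root. For $0<p\le1$ and $0\le t\le1$, define
$$\psi_p(t)=e^{(1-p)t}\cdot\frac{e^{-pt}-1+p}{p}.$$
This will be the probability that a clock has not rung by time $t$, for a player who holds a $p$ fraction of the item. It is chosen so that
$$1-p+p\,\psi_p(t)\,e^{-(1-p)t}=e^{-pt}. \tag{1}$$
The idea of making each player behave like a Poisson stream of competitors comes from Section A.6 of [7]. Identity (1) adapts it to trees.

**Proposition 5** *The function $\psi_p$ is nonnegative and nonincreasing on $[0,1]$, with $\psi_p(0)=1$. Moreover,*
$$\psi_p(t)\le1-\frac{t^2}{8},\qquad \int_0^1-\psi_p'(t)\,e^{-2(1-p)t}\,dt\ \ge\ 1-\frac2e+\frac p{10}.$$

The calculation is in Section A.1. We now fix
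$$p_{ij}=(1-\epsilon)q_{ij},\qquad \tau=\frac{\epsilon^3}{300\,nmL},$$
and a finite set of times, whose smallest member is $\tau$:
$$\mathcal T=\{\tau\}\cup\Big\{\frac1{16s}:s=1,\dots,m\Big\}\cup\{\epsilon,2\epsilon,\dots,1\}.$$
For an edge $f$ of $G_j$ that belongs to player $i$, we have $p_{ij}>0$, and we write $\psi_{j,f}=\psi_{p_{ij}}$. Let
$$P_{j,f}(t)=\prod_{f'}\psi_{j,f'}(t),$$
where $f'$ ranges over the edges other than $f$ in the tree of $G_j$ that contains $f$.

### 3.2 A guiding graph of polynomial size

**Proposition 6** *In deterministic time polynomial in the input length and $1/\epsilon$, one can construct a guiding graph in which every $G_j$ is a forest. Its number of vertices $N$ is at least $100mL/\epsilon$ and at most $\mathrm{poly}(n,m,L,1/\epsilon)$. Put*
$$R_\ell=\frac{(1-\epsilon)^2x_\ell N}{2},\qquad B=\frac{\epsilon N}{100mL}.$$
*Then for all players $i$, labels $\ell\in\Lambda_i$, items $j\in S_\ell$ and times $t\in\mathcal T$,*
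$$\big||E_\ell|-R_\ell\big|\le B, \tag{2}$$
$$\sum_{f\in E_\ell}P_{j,f}(t)\ \ge\ R_\ell\,e^{-2(1-p_{ij})t}-B. \tag{3}$$

The construction uses pessimistic estimators [9], combined in a quadratic potential as in Blackwell's approachability argument [2]. The damping factor per vertex in step 2 plays the role of the ghost field of percolation theory [1].

1. **Moves.** Start with $N$ vertices and no edges. At any stage, let $k_i$ be the number of edges of player $i$, and let $U_i$ be the set of vertices that these edges do not cover. A *move* $(u,v,\ell)$ of player $i$ consists of $u,v\in U_i$ and one of her labels, possibly blank. It is *legal* if, for every item $j$, the vertices $u$ and $v$ lie in different components of $G_j$. Making the move adds the edge $\{u,v\}$ with label $\ell$.

2. **Weights.** For an item $j$, a time $t\in\mathcal T$ and a vertex $v$ whose component in $G_j$ is $C$, let
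$$a_{j,t}(v)=\exp\Big(-\frac{\epsilon t}{2}|C|-t\sum_i p_{ij}|C\cap U_i|\Big)\prod_{f\in E(C)}\psi_{j,f}(t).$$
Here $|C|$ counts vertices. For an edge $f$ of $C$, let $b_{j,t}(f)$ be the same expression without the factor $\psi_{j,f}(t)$. Thus $b_{j,t}(f)\le P_{j,f}(t)$.

3. **Deficits.** Put $y_\ell=(1-\epsilon)x_\ell$ and $\theta_t=e^{-t}+\epsilon t/6$. We track three kinds of *deficits*.
   - For every player $i$, item $j$ and $t\in\mathcal T$, the *vertex deficit* $\sum_{v\in U_i}(\theta_t-a_{j,t}(v))$.
   - For every $i$, $\ell\in\Lambda_i$, $j\in S_\ell$ and $t\in\mathcal T$, the *edge deficit* $k_iy_\ell\,e^{-2(1-p_{ij})t}-\sum_{f\in E_\ell}b_{j,t}(f)$.
   - For every $i$ and $\ell\in\Lambda_i$, the two *count deficits* $\pm(k_iy_\ell-|E_\ell|)$.

   The number $Q$ of deficits is polynomial and does not depend on $N$.

4. **Parameters.** Let $K=5/(\epsilon\tau)$ and $d=50m\tau^2/\epsilon$. Let $N$ be the smallest multiple of $2/\epsilon$ that is at least $14400\,Qn/(\epsilon^6\tau^4)$.

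5. **Greedy choice.** After a total of $k$ moves, the potential is
$$\Phi=\sum_{\text{deficits }D}\big((D-kd)^+\big)^2,\qquad\text{where }z^+=\max(z,0).$$
Each player in turn makes $(1-\epsilon)N/2$ moves. Each time, we choose a legal move that minimizes the new potential, up to an additive error of 1.

Throughout the process $|U_i|\ge\epsilon N$. Initially,
$$a_{j,t}(v)\ge e^{-\epsilon t/2-(1-\epsilon)t}=e^{-t}e^{\epsilon t/2}\ge e^{-t}+\frac{\epsilon t}{2e}\ge\theta_t .$$
So $\theta_t\le1$, no deficit is initially positive, and $\Phi$ starts at 0.

**Proposition 7** *If every deficit is at most $\epsilon^2\tau N/6$ before a move, then there is a legal move that increases $\Phi$ by at most $4QK^2$.*

**Proof:** Let $i$ be the player to move. Her vertex deficits are at most $\epsilon^2\tau N/6\le(\epsilon t/6)|U_i|$. Hence
$$\frac1{|U_i|}\sum_{v\in U_i}a_{j,t}(v)\ge e^{-t}\qquad\text{for all }j\text{ and all }t\in\mathcal T. \tag{4}$$
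Consider a random move $(u,v,\ell)$ with independent coordinates. The vertices $u,v$ are uniform in $U_i$. Each label $\ell\in\Lambda_i$ has probability $y_\ell$, and the blank label has the remaining probability.

*The effect on the weights.* Fix $j$ and $t$, drop them from the subscripts, and write $p=p_{ij}$. Define
$$\mu(v,\ell)=\begin{cases}e^{pt}&\text{if }j\notin S_\ell,\\ e^{2pt}\psi_p(t)\,a(v)&\text{if }j\in S_\ell.\end{cases}$$
A legal move multiplies all weights $a$ and $b$ in the old component of $u$ by $\mu(v,\ell)$. It multiplies those in the old component of $v$ by $\mu(u,\ell)$. Other weights do not change. If $j\in S_\ell$, the new edge has weight $b=e^{2pt}a(u)a(v)$.

Every $v\in U_i$ has $a(v)\le e^{-pt}$. So the new edge has weight at most 1, and
$$0\le\mu(v,\ell)\le e^{pt}\le1+2t .$$
The event $j\in S_\ell$ has probability at most $p$, and it gives the smaller of the two values of $\mu$. By (4) and (1),
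$$E[\mu(v,\ell)]\ \ge\ e^{pt}\big(1-p+p\,\psi_p(t)e^{-(1-p)t}\big)=1. \tag{5}$$
(If $p=0$, then $\mu=1$ always.)

*The effect on the deficits.* A legal move changes a deficit $D$ with indices $j,t$ by
$$\Delta_D=-\alpha(u)\big(\mu(v,\ell)-1\big)-\alpha(v)\big(\mu(u,\ell)-1\big)+\delta. \tag{6}$$
The term $\delta$ is 0 unless $D$ belongs to the moving player $i$. The function $\alpha$, and the value of $\delta$ when $D$ does belong to $i$, are as follows.

- For the vertex deficit of player $i'$, $\alpha(u)$ is the sum of $a$ over the vertices of $U_{i'}$ in the component of $u$, omitting $u$ itself if $i'=i$. Here $\delta=a(u)+a(v)-2\theta_t$.
- For the edge deficit of label $\ell'$, $\alpha(u)$ is the sum of $b$ over the edges of $E_{\ell'}$ in the component of $u$. Here $\delta=y_{\ell'}e^{-2(1-p)t}-\mathbf 1[\ell=\ell']\,e^{2pt}a(u)a(v)$.
- For a count deficit of label $\ell'$, only the last term of (6) is present. Here $\delta=\pm(y_{\ell'}-\mathbf 1[\ell=\ell'])$.

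We use (6) to define $\Delta_D$ for illegal moves as well.

In all cases $|\delta|\le2$. Components are trees, so they have fewer edges than vertices, and therefore
$$0\le\alpha(u)\le\max_{z\ge0}\,z e^{-\epsilon tz/2}\le\frac1{\epsilon t}.$$
Consequently every move satisfies
$$-\frac5\epsilon\le-\frac4\epsilon-2\le\Delta_D\le\frac2{\epsilon t}+2\le K. \tag{7}$$

Since $u$ is independent of $(v,\ell)$, (5) shows that the first term of (6) has nonpositive expectation. The same holds for the second term. Now let $D$ belong to player $i$. For a vertex deficit, $E[\delta]=-2D/|U_i|$. For an edge deficit, $E[\delta]\le0$ by (4). For a count deficit, $E[\delta]=0$. Thus, for every deficit,
$$E[\Delta_D]\le0\quad\text{whenever }D\ge0. \tag{8}$$

*Illegal moves are rare.* Fix $j$, and call a component of $G_j$ large if it has at least $2/(\epsilon\tau)$ vertices. In a large component $a_{j,\tau}\le1/e<1/2$. By (4), the average of $1-a_{j,\tau}$ over $U_i$ is at most $\tau$. So at most a $2\tau$ fraction of $U_i$ lies in large components. The probability that $u$ and $v$ share a component of $G_j$ is therefore at most
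$$(2\tau)^2+\frac{2/(\epsilon\tau)}{\epsilon N}\le5\tau^2 .$$
Hence the move is illegal with probability $\beta\le5m\tau^2\le1/2$. By (8) and the lower bound in (7), every deficit $D\ge0$ satisfies
$$E[\Delta_D\mid\text{legal}]\le\frac{5\beta/\epsilon}{1-\beta}\le d. \tag{9}$$

*The potential.* For all reals $z$ and $\xi$,
$$\big((z+\xi)^+\big)^2\le(z^+)^2+2z^+\xi+\xi^2 .$$
Apply this with $z=D-kd$ and $\xi=\Delta_D-d$. If $z^+>0$ then $D>0$, so by (9) the middle term has nonpositive expectation over legal moves. Also $|\xi|\le K+d\le2K$. Summing over the deficits, a random legal move increases $\Phi$ by at most $4QK^2$ in expectation. □

**Proof of Proposition 6:** We show by induction that every deficit stays at most $\epsilon^2\tau N/6$. Suppose that this held before each of the first $k\le nN/2$ moves. By Proposition 7, each of these moves increased $\Phi$ by at most $4QK^2+1\le5QK^2$. After them, every deficit satisfies
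$$D\le kd+\sqrt\Phi\le\frac{25nm\tau^2N}{\epsilon}+2K\sqrt{QnN}\le\frac{\epsilon^2\tau N}{12}+\frac{\epsilon^2\tau N}{12}.$$
The last inequality uses the choice of $\tau$ for the first term and the choice of $N$ for the second. So the process runs to its end.

Legal moves create no cycle in any $G_j$. At the end $k_iy_\ell=R_\ell$, and every deficit is at most $\epsilon^2\tau N/6\le B$. The count deficits give (2). The edge deficits give (3), because $b_{j,t}(f)\le P_{j,f}(t)$. There are at most $nN/2$ steps, and each compares at most $N^2(L+1)$ moves. □

### 3.3 Choosing the roots

Fix the graph of Proposition 6. Let $t_1<t_2<\dots$ be the members of $\mathcal T$, and let $t_0=0$. The *share* of an edge $f$ of $G_j$ is
$$\sigma_j(f)=\sum_{g\ge1}\big(\psi_{j,f}(t_{g-1})-\psi_{j,f}(t_g)\big)P_{j,f}(t_g).$$

**Proposition 8** *The shares in each tree of $G_j$ sum to at most 1. For $\ell\in\Lambda_i$ and $j\in S_\ell$,*
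$$\sum_{f\in E_\ell}\sigma_j(f)\ge R_\ell\Big(1-\frac2e+\frac{p_{ij}}{10}-2\epsilon\Big)-B.$$

**Proof:** Give the edges of a tree independent clocks, where the clock of $f$ rings after time $t\in[0,1]$ with probability $\psi_{j,f}(t)$. Then $\sigma_j(f)$ is the probability that $f$ rings in some interval $(t_{g-1},t_g]$ and all other edges ring after $t_g$. These events are disjoint for different edges, which proves the first claim.

For the second claim write $p=p_{ij}$. Multiply (3) at time $t_g$ by $\psi_p(t_{g-1})-\psi_p(t_g)$ and sum over $g$. These multipliers are nonnegative and sum to at most 1. Consecutive times differ by at most $\epsilon$, so $e^{-2(1-p)t}$ varies by at most $2\epsilon$ between them. Hence the sum of shares is at least
$$R_\ell\Big(\int_0^1-\psi_p'(t)e^{-2(1-p)t}dt-2\epsilon\Big)-B .$$
Now apply Proposition 5. □

Next we look for edges whose trees are all small. For an edge $f\in E_\ell$ with $|S_\ell|=s$, put
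$$h_s=\frac1{2048s^2},\qquad \kappa(f)=\sum_{j\in S_\ell}\Big(1-P_{j,f}\big(\tfrac1{16s}\big)\Big).$$
By computing $\kappa$ approximately, we declare some edges *light*. These include all edges with $\kappa(f)\le1/4$ and none with $\kappa(f)>1/2$. Two distinct edges are *rivals* if they lie in the same tree of some $G_j$.

**Proposition 9** *Let $|S_\ell|=s$. At least $R_\ell/2-9mB$ edges of $E_\ell$ are light. Every light edge $f\in E_\ell$ has at most $1/h_s$ rivals, and has $\sigma_j(f)\ge h_s/2$ for all $j\in S_\ell$.*

**Proof:** Let $t=1/(16s)$, so that $h_s=t^2/8$. By (2) and (3),
$$\sum_{f\in E_\ell}\kappa(f)\le s\big(R_\ell(1-e^{-2t})+2B\big)\le R_\ell/8+2sB .$$
So at most $R_\ell/2+8sB$ edges of $E_\ell$ have $\kappa(f)>1/4$. Together with (2), this gives the first claim.

Let $f$ be light and let $j\in S_\ell$. Write $P=P_{j,f}(t)$, and note that $P\ge1/2$. If the tree of $f$ in $G_j$ has $z_j$ other edges, Proposition 5 gives
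$$P\le(1-h_s)^{z_j}\le\frac1{1+h_sz_j}.$$
Thus $h_sz_j\le(1-P)/P\le2(1-P)$. Summing over $j$ gives $h_s\sum_jz_j\le2\kappa(f)\le1$, which bounds the number of rivals.

Finally, $t\in\mathcal T$ and $P_{j,f}$ is nonincreasing. So the terms of $\sigma_j(f)$ with $t_g\le t$ sum to at least $(1-\psi_{j,f}(t))P\ge h_s/2$. □

We now produce the list. It uses $H=1/\epsilon$ rootings, which we call *rounds*.

1. **Reservation.** Process the light edges in nonincreasing order of set size. An edge whose set has size $s$ reserves $\lfloor Hh_s/2\rfloor$ rounds that none of its rivals has reserved. This is possible because it has at most $1/h_s$ rivals, and each earlier one reserved at most $Hh_s/2$ rounds. So at least $H/2$ rounds are available.

2. **Quotas.** For each item $j$ and edge $f$ of $G_j$, choose an integer $\nu_j(f)\ge0$ with
$$H\sigma_j(f)-2\le\nu_j(f)\le H\sigma_j(f).$$
If $f$ is light, choose it to be at least the number of rounds that $f$ reserved. Proposition 9 allows this.

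3. **Rootings.** In each tree of each $G_j$, assign disjoint sets of rounds to the edges. Edge $f$ gets $\nu_j(f)$ rounds, including all those that it reserved. This is possible because reservations within a tree are disjoint, and the quotas sum to at most $H$ by Proposition 8. An edge is the root of the tree in its assigned rounds. In unassigned rounds the root is arbitrary.

4. **The list.** Include the allocation of every vertex in every round. In addition, for each $i$ and $\ell\in\Lambda_i$, include $H\lceil10mB\rceil$ copies of the allocation that gives $S_\ell$ to player $i$ and nothing to the others.

The additional allocations absorb the additive errors in (2) and (3). They are needed because $x_\ell$ may be exponentially small.

**Proof of Theorem 4:** Since $B\ge1$, the list has length at most $H(N+11mBL)\le(1+\epsilon)HN$. Hence
$$\frac{HR_\ell}{\text{length of the list}}\ge\frac{(1-\epsilon)^2}{1+\epsilon}\cdot\frac{x_\ell}2\ge(1-3\epsilon)\frac{x_\ell}{2}. \tag{10}$$

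Fix a player $i$. Credit to a label $\ell\in\Lambda_i$ its additional allocations, and the allocations of all endpoints of $E_\ell$ in all rounds. The edges of player $i$ form a matching, so no entry of the list is credited to two of her labels. In the entries credited to $\ell$ she receives subsets of $S_\ell$.

(a) Let $s=|S_\ell|$ and $\lambda=\lfloor Hh_s/2\rfloor/H$. Then $0\le\lambda\le1$ and $\lambda\ge h_s/2-\epsilon$.

By Proposition 3 and subadditivity, in every round the two endpoints of an edge of $E_\ell$ give player $i$ a total utility of at least $w_i(S_\ell)$. In a round that the edge reserved, it is the root for all of its items, and the total is $2w_i(S_\ell)$. By (2) and Proposition 9, the utility credited to $\ell$ is at least
$$H\,w_i(S_\ell)\Big(R_\ell-B+\lambda\big(R_\ell/2-9mB\big)+10mB\Big)\ \ge\ HR_\ell\,(1+\lambda/2)\,w_i(S_\ell).$$
By (10), the contribution to the average is at least $x_\ell w_i(S_\ell)$ times
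$$\frac{1-3\epsilon}{2}\Big(1+\frac{h_s}4-\frac\epsilon2\Big)\ge\frac12+\frac{h_s}8-3\epsilon .$$
Since $h_s/8=2^{-14}/s^2$, this proves (a).

(b) Let $j\in S_\ell$. By Proposition 3, the endpoints of an edge $f\in E_\ell$ deliver $j$ to player $i$ at least
$$H+\nu_j(f)\ge H(1-2\epsilon+\sigma_j(f))$$
times. By (2) and Proposition 8, the number of entries credited to $\ell$ in which she receives $j$ is at least
$$H\Big(R_\ell\Big(2-\frac2e+\frac{p_{ij}}{10}-4\epsilon\Big)-2B+10mB\Big).$$
By (10), the fraction of the list formed by these entries is at least
$$x_\ell(1-3\epsilon)\Big(1-\frac1e+\frac{p_{ij}}{20}-2\epsilon\Big)\ge x_\ell\Big(1-\frac1e+\frac{q_{ij}}{20}-6\epsilon\Big).$$
In each entry credited to $\ell$, her utility is at least the sum of $c_{\ell,j}$ over the items that she receives. Summing over $j$ and $\ell$ proves (b). □

### 3.4 Removing the error terms

In part (b) of Theorem 4, the surplus $q_{ij}/20$ pays for the error unless $q_{ij}$ is small. We handle small $q_{ij}$ with a second list.

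**Proof of Theorem 1:** We may assume $L\ge1$. Put
$$\eta=\frac{2^{-16}}{nm^2},\qquad \epsilon=\frac{\eta}{120n},\qquad q_{ij}=\sum_{S\ni j}x_{i,S}.$$
The first list is obtained by applying Theorem 4 to $x$ and $q$.

For the second list, let $J_i=\{j:q_{ij}\le1/n\}$. Replace the set $S_\ell$ of each $\ell\in\Lambda_i$ by $S_\ell\cap J_i$, and discard labels whose set becomes empty. Apply Theorem 4 to these labels, with all bounds equal to $1/n$. If no label remains, the second list consists of the empty allocation.

Concatenate copies of the two lists so that the second makes up exactly an $\eta$ fraction of the result. Since $1/\eta$ is an integer, polynomially many copies suffice.

For a subadditive player, the first list alone gives $x_{i,S}w_i(S)$ a coefficient of at least
$$\frac12+\frac{2^{-14}}{|S|^2}-3\epsilon-\eta\ \ge\ \frac12+\frac{2^{-15}}{|S|^2}.$$

For a fractionally subadditive player, let $c_{\ell,j}$ be supporting prices of the original set $S_\ell$. They satisfy the hypothesis of Theorem 4(b) for both lists. If $j\notin J_i$, the first list gives $x_\ell c_{\ell,j}$ a coefficient of at least
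$$1-\frac1e+\frac1{20n}-6\epsilon-\eta\ \ge\ 1-\frac1e .$$
If $j\in J_i$, the two lists together give it a coefficient of at least
$$1-\frac1e-6\epsilon+\frac{\eta}{20n}\ =\ 1-\frac1e .$$
Since $\sum_{j\in S_\ell}c_{\ell,j}=w_i(S_\ell)$, the theorem follows. □

## 4 Concluding remarks

1. The polynomial that bounds the length of the list has a large degree. We made no attempt to reduce it, and the algorithm is not meant to be practical.

2. The best possible advantage over $1/2$ for sets of size at most $k$ lies between $\Omega(1/k^2)$ and $O(1/k)$. We leave this gap open.

3. For a fixed number $n$ of fractionally subadditive players, Feige [7] has a separate rounding with ratio $1-(1-1/n)^n$. Theorem 1 matches only the limit $1-1/e$ of these ratios.

## References

[1] M. Aizenman, D. Barsky. "Sharpness of the phase transition in percolation models." *Communications in Mathematical Physics*, 108:489–526, 1987.

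[2] D. Blackwell. "An analog of the minimax theorem for vector payoffs." *Pacific Journal of Mathematics*, 6:1–8, 1956.

[3] R. Brent. "Fast multiple-precision evaluation of elementary functions." *Journal of the ACM*, 23(2):242–251, 1976.

[4] S. Dobzinski, N. Nisan, M. Schapira. "Approximation algorithms for combinatorial auctions with complement-free bidders." *Mathematics of Operations Research*, 35(1):1–13, 2010. Preliminary version in STOC 2005.

[5] S. Dobzinski, M. Schapira. "An improved approximation algorithm for combinatorial auctions with submodular bidders." *Proceedings of SODA*, 2006.

[6] T. Ezra, M. Feldman, E. Neyman, I. Talgam-Cohen, S. M. Weinberg. "Complement-free couples must communicate: a hardness result for two-player combinatorial auctions." arXiv:1811.09871. A version appeared in FOCS 2019.

[7] U. Feige. "On maximizing welfare when utility functions are subadditive." Manuscript, October 2005, to which our section and proposition numbers refer. Later versions in STOC 2006 and *SIAM Journal on Computing*, 39(1):122–142, 2009.

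[8] C. MacRury, R. Neogi, K. Pashkovich, S. Singla, S. M. Sundaram, C. Swamy. "Efficient algorithms for online subadditive combinatorial allocations." arXiv:2610.09050, 2026.

[9] P. Raghavan. "Probabilistic construction of deterministic algorithms: approximating packing integer programs." *Journal of Computer and System Sciences*, 37:130–143, 1988.

## A Appendix

### A.1 Properties of the clocks

**Proof of Proposition 5:** Clearly $\psi_p(0)=1$. Also $\psi_p(t)\ge0$, because $e^{-pt}\ge1-pt\ge1-p$. Write
$$\psi_p(t)=\frac{e^{(1-2p)t}-(1-p)e^{(1-p)t}}{p}.$$
Differentiating, and using $2p-1+(1-p)^2=p^2$, we get
$$-\psi_p'(t)=e^{(1-2p)t}\Big(p+(1-p)^2\,\frac{e^{pt}-1}{p}\Big)\ \ge\ e^{(1-2p)t}\big(p+(1-p)^2t\big).$$
So $\psi_p$ is nonincreasing.

We have $t\le1$ and $p+(1-p)^2\ge3/4$. Hence the right hand side is at least $3t/(4e)\ge t/4$. Integrating gives $\psi_p(t)\le1-t^2/8$.

The integral in the proposition is at least
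$$\int_0^1e^{-t}\big(p+(1-p)^2t\big)dt=p\Big(1-\frac1e\Big)+(1-p)^2\Big(1-\frac2e\Big)\ge1-\frac2e+p\Big(\frac3e-1\Big).$$
Here we used $(1-p)^2\ge1-2p$. Finally, $3/e-1>1/10$. □

### A.2 Numerical precision

The algorithm uses real numbers in three places, and none requires an exact comparison.

- To choose a move, compute the new potential of every legal move within $1/2$, and take the smallest estimate.
- To decide whether an edge is light, compute $\kappa(f)$ within $1/8$, and declare $f$ light if the estimate is at most $3/8$.
- To choose a quota, compute a rational in $[H\sigma_j(f)-1,\,H\sigma_j(f)]$ and round it down. Then take the maximum with the number of rounds that $f$ reserved, which is 0 if $f$ is not light.

Each of these quantities is built from polynomially many sums of polynomially long products, with polynomially bounded coefficients. The potential also takes positive parts and squares of such sums. The factors of the products lie in $[0,1]$, and each is the exponential of a rational or a value $\psi_p(t)$. So it suffices to know every factor to inverse polynomial additive accuracy.

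Exponentials can be evaluated in time polynomial in the number of bits required [3]. The division by the rational $p$ in $\psi_p$ costs only $O(\log(1/p))$ further bits. Hence all three computations take deterministic polynomial time.
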